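# The round complexity of reliable and secret communication over adversarial multi-path networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and a receiver are joined by $C$ unit-capacity links. An adversary reads a fixed set of $z_r$ links and jams a fixed set of $z_w$ links. Zhang, Kadhe, Bakshi, Jaggi and Sprintson found the secrecy capacity of this network with passive feedback, using an unbounded number of rounds. We assume that this capacity is positive and study codes with $r\ge2$ rounds whose lengths are fixed in advance. For additive jamming, we determine the $r$-round secrecy capacity exactly, as the value of an explicit linear program. For both additive and overwrite jamming, we find how the gap to the unlimited-round capacity decays with $r$. Under overwrite jamming the gap is $\Theta(1/r)$ if the two sets overlap, and zero otherwise. Under additive jamming it is $2^{-\Theta(r)}$ if $z_w>z_r\ge1$. It is $\Theta(1/r)$ if $z_r\ge z_w\ge1$, apart from one family that converges exponentially and that we solve in closed form.

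## I. Introduction

Alice wants to send a secret file to Bob over three radio channels. An adversary, Calvin, hears one of them and can jam it, and neither user knows which. Alice can monitor what Bob receives. If she ignores this feedback, her best rate is $1$. If she adapts to it often enough, the rate approaches $2$, because jamming a channel exposes it. However, each adaptation costs a round trip, and Calvin can keep quiet until his first attack does the most harm. This raises a question: *"If Alice transmits in only $r$ rounds, how much of the gain from feedback can she keep?"* In this example the best rate turns out to be $2-1/r$. In other networks the loss is exponentially small in $r$.

We use the model of Zhang, Kadhe, Bakshi, Jaggi and Sprintson [1]. Among $C$ parallel links, Calvin reads and jams $z_{rw}$, only reads $z_{ro}$, and only jams $z_{wo}$. We write $\vec z=(z_{rw},z_{ro},z_{wo})$, $z_r=z_{rw}+z_{ro}$ and $z_w=z_{rw}+z_{wo}$. With passive feedback and unlimited rounds, the secrecy capacity is $\min\{C-z_r,C-z_w\}$ under additive jamming and $C-z_{rw}-z_{ro}-z_{wo}$ under overwrite jamming [1, Theorems 9 and 10].

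### Related work

**Limited-view adversaries:** The network without feedback was studied in [2]. Sayyari and Langberg [3] recently gave perfectly secret codes for it using padded polynomial hashes. The feedback codes of [1] use two rounds when only reliability is required. Their secrecy codes use many data rounds of equal length and give up each round in which a new link is corrupted. With $r$ rounds they therefore lose $\Theta(1/r)$ in rate. We know of no earlier lower bound on the loss of general $r$-round codes in this model for $r\ge2$.

**Active feedback:** When Bob may speak, a few rounds go a long way. In perfectly secure message transmission [4], two rounds give the optimal order of communication for long messages [5]. With a free public channel, three messages achieve the capacity of the adversarial wiretap channel [6]. In our setting Bob is silent, and all of Alice's corrections must cross the attacked network.

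**Keys from feedback:** Ahlswede and Cai [7] used output feedback as a source of key. Czap, Prabhakaran, Fragouli and Diggavi [8] found secret-message capacities of random erasure channels with state feedback. Their converse balances the key generated against the key consumed, and we borrow this idea. Linear programs are used in [9] to optimize such schemes on erasure networks. Tahmasbi, Bloch and Yener [10] combine key extraction with backward decoding over sub-blocks. These works do not limit the number of rounds.

### Our contributions

Theorem 1 gives the exact $r$-round secrecy capacity under additive jamming. Its converse covers all codes, linear or not, even under weak secrecy. Theorems 2–5 determine the order of the gap in both jamming models (Table I). They show that the $1/r$ loss in [1] is of optimal order for some adversaries and can be reduced exponentially for others. Theorem 6 gives closed forms for two families and a sharp leading constant for a third. Under overwrite jamming with $z_{wo}>0$, we obtain the exact value only in special cases.

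Section II explains the ideas on small examples. Section III defines the model, and Section IV states the results. Appendices A–E contain the proofs.

## II. Key ideas

In these examples Bob is assumed to learn, at the end, which links were corrupted and when. Lemma 3 provides this at negligible cost.

### A. Ideas for achievability

*1) Correcting a damaged round:* A round that is attacked need not be thrown away.

**Example 1** (Correction). Let $C=3$ and $\vec z=(1,0,0)$, and send one symbol per link in each round. Alice sends $(K,K+M_1,K+M_2)$ with a fresh key $K$. Once a link is corrupted she knows that the other two are private, and she sends two message symbols per round on them. Her last round then carries the lost symbol and one message symbol. If no link was corrupted, the last round carries one message symbol, protected against one read and one erasure. In both cases Bob obtains $2r-1$ message symbols.

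*2) Public corrections and unequal rounds:* An additive jammer knows the errors he added, so a function of those errors can be sent in the clear. Syndromes are used in this way in [5]. Meanwhile a jammed link that Calvin cannot read produces key, as observed in [1].

**Example 2** (Geometric rounds). Let $C=3$ and $\vec z=(0,2,1)$, with rounds of lengths $4,2,1$. Until she sees an error, Alice sends one message symbol per slot as three additive shares, leaving round 3 idle. If the first error is in round 2, round 3 carries the two error symbols. If it is in round 1, round 2 carries the four error symbols on the two good links and random symbols on the jammed link. The two symbols received on the jammed link then serve as a pad for two more message symbols in round 3. The rate is $6/7$, which is optimal.

### B. Ideas for the converse

*1) Waiting:* Calvin can save his first attack for the round in which it is most costly.

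**Example 3** (A late attack). In the network of Example 1, let Calvin replace link 1 by noise from round $i$ on. Through round $i$, Alice behaves as if he might be quietly reading link 2, so that link alone says nothing about the message. Bob therefore gains at most two bits per slot before round $i$, one during it, and two after it. Choosing the longest round gives $R\le2-1/r$.

*2) Message, debt and key:* For a tight bound we track three quantities. They are the message information that Alice has sent, the part of it that Bob still lacks, and the randomness hidden from Calvin. We show that, in terms of these quantities, each round of any code does no better than a mixture of nested Reed–Solomon codes.

## III. Problem Statement

Each link carries one bit per time slot. We write $[k]=\{1,\dots,k\}$, $(x)^+=\max\{x,0\}$, and
$$\alpha=C-z_r,\quad \beta=C-z_w,\quad \gamma=(C-z_r-z_w)^+,\quad d=C-z_{rw}-z_{ro}-z_{wo}\ge0 .$$

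### A. Encoder

As in [1], a code has fixed round lengths $n_1,\dots,n_r\ge0$ with sum $n$. The message $M$ consists of $nR$ uniform bits. In round $i$, Alice sends $X_i\in\{0,1\}^{C\times n_i}$. It is a function of $M$, her private randomness, and Bob's earlier outputs $Y^{i-1}=(Y_1,\dots,Y_{i-1})$.

### B. Decoder

Bob estimates $M$ from $Y^r$. He sends nothing and shares no randomness with Alice.

### C. Adversary

Calvin knows the code. Before transmission he chooses disjoint sets $Z_{RW},Z_{RO},Z_{WO}$ of sizes $z_{rw},z_{ro},z_{wo}$. He reads $Z_R=Z_{RW}\cup Z_{RO}$ and may jam $Z_W=Z_{RW}\cup Z_{WO}$.

*1) Additive and overwrite jamming:* On $Z_W$, an additive jammer adds bits of his choice, so that $Y_i=X_i+E_i$. An overwrite jammer either lets a bit pass or replaces it. His choices depend on his own randomness and on the past and current bits on $Z_R$. His *view* consists of that randomness and everything sent on $Z_R$.

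*2) Reliability and security:* A rate is achievable if a sequence of codes with $n\to\infty$ approaches it with two properties. The error probability tends to zero uniformly over Calvin's strategies, and under every strategy $M$ is independent of his view.

Let $R_r^{add}$ and $R_r^{ow}$ be the suprema of the rates achievable in $r$ rounds. The gaps to the capacities of [1] are
$$\Delta_r^{add}=\min\{\alpha,\beta\}-R_r^{add},\qquad \Delta_r^{ow}=d-R_r^{ow}.$$
**Throughout, $r\ge2$. We assume $\alpha,\beta\ge1$ for additive jamming and $d\ge1$ for overwrite jamming**, since otherwise the capacity is zero. Asymptotic notation refers to $r\to\infty$ with $C$ and $\vec z$ fixed.

## IV. Main Results

**Table I.** The gap to capacity with $r$ rounds.

| Jamming | Regime | Gap |
|---|---|---|
| additive | $z_r=0$ or $z_w=0$ | $0$ |
| additive | $z_w>z_r\ge1$ | $2^{-\Theta(r)}$ |
| additive | $\vec z=(0,C-1,1)$, $C\ge3$ | $2^{-\Theta(r)}$ |
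| additive | all other cases with $z_r\ge z_w\ge1$ | $\Theta(1/r)$ |
| overwrite | $z_{rw}=0$ | $0$ |
| overwrite | $z_{rw}\ge1$ | $\Theta(1/r)$ |

### A. The exact capacity with $r$ rounds

Call a link *dead* once it has been corrupted, and *live* until then. A *history* is a sequence of integers $0=j_0\le j_1\le\dots\le j_r\le z_w$, where $j_i$ counts the dead links after round $i$. Round $i$ begins with $m_i=C-j_{i-1}$ live links.

A *type* is a triple $(p,q,w)$ of nonnegative integers. It describes a slot that carries $p$ random symbols, $q$ message symbols and $w$ correction symbols. Define
$$\rho_s=(p+q+w-s)^+-(p-s)^+,\qquad \nu_e=\min\{p+q,e\}-\min\{p,e\}.$$
Such a slot needs $\rho_s$ later corrections if only $s$ links survive. It needs $\nu_e$ key symbols if Calvin reads $e$ live links.

A set $A\subseteq[C]$ of size $z_r$ is *compatible* with $J\subseteq[C]$ if $|J\cap A|\le z_{rw}$ and $|J\setminus A|\le z_{wo}$. This means that Calvin can read $A$ and jam $J$.

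**Definition 1** (Plan). A plan consists of the following nonnegative real numbers:

- round lengths $\ell_1,\dots,\ell_r$, with partial sums $T_i$ and $T_r>0$;
- durations $\tau_i(p,q,w)$ for the types with $p+q+w\le m_i$, which sum to $\ell_i$ and depend on the history only through $j_1,\dots,j_{i-1}$;
- debts $P_i$, which depend only on $j_1,\dots,j_i$, with $P_0=P_r=0$.

For a function $F$ of the type, put $\langle F\rangle_i=\sum\tau_i(p,q,w)F(p,q,w)$. Let $Q_i=\sum_{k\le i}\langle q\rangle_k$. For a set $A$ of size $z_r$, put $e_i=|A\setminus[j_{i-1}]|$, $K_0^A=0$, and
$$K_i^A=K_{i-1}^A+\big|[j_{i-1}]\setminus A\big|\,\ell_i+\big\langle p-\min\{p+q,e_i\}\big\rangle_i. \tag{1}$$
For every history and every $i$, we require
$$\langle w\rangle_i\le P_{i-1},\qquad P_i\ge P_{i-1}-\langle w\rangle_i+\langle\rho_{C-j_i}\rangle_i, \tag{2}$$
$$\langle\nu_{e_i}\rangle_i\le K_{i-1}^A\quad\text{for all }A\text{ compatible with }[j_{i-1}]. \tag{3}$$
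The *value* of the plan is the minimum of $Q_r/T_r$ over all histories.

With the normalization $T_r=1$, maximizing the value is a linear program. For fixed $C$ its size is polynomial in $r$.

**Theorem 1** (Exact capacity). *$R_r^{add}$ is the largest value of a plan. It does not increase if perfect secrecy is relaxed to a leakage of $o(n)$ bits. If $z_{wo}=0$, then $R_r^{ow}=R_r^{add}$.*

For achievability, Alice masks the message with a linear function of the feedback and sends corrections in the clear. For the converse, we read a plan off the entropies of an arbitrary code. The proof is in Appendix B.

### B. Rounds needed under additive jamming

**Theorem 2** (Lower bounds on the gap). *Let $z_r,z_w\ge1$.*

*(a) With $\lambda=\min\{\alpha,\beta\}-\gamma\ge1$ and $\theta=(\max\{\alpha,\beta\}-\gamma)/\lambda$,*
$$\Delta_r^{add}\ge\frac{\lambda}{1+\theta+\dots+\theta^{r-1}}.$$

*(b) For each integer $t$ with $1\le t\le z_w$,*
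$$R_r^{add}\le\frac{\alpha}{1+c_t/r},\qquad\text{where }c_t=\frac{t\,\big(\alpha-(t-z_{rw})^+\big)}{C(C-t)}.$$

Part (a) extends Example 3. In part (b), Calvin attacks the round that carries the most message information, which need not be the longest one. The corrections then occupy links that could have carried secrets.

**Theorem 3** (Upper bounds on the gap). *(a) $\Delta_r^{add}\le C/(r-1)$.*

*(b) If $z_w>z_r$ and $r>C$, then $\Delta_r^{add}\le C\big(1+\frac1{4C^2}\big)^{1-r}$.*

In part (b), Alice sends above capacity until Calvin has exposed all of $Z_W$. Her rounds grow geometrically, and the surplus from earlier rounds pays for the next attack.

**Theorem 4** (Classification for additive jamming). *The four additive rows of Table I hold.*

Theorems 2–4 are proved in Appendix C.

### C. Rounds needed under overwrite jamming

**Theorem 5** (Overwrite jamming).
$$\frac{d^2}{\beta\,(C-z_{wo})}\cdot\frac{z_{rw}}{r+1}\ \le\ \Delta_r^{ow}\ \le\ \frac{2z_{rw}}{r-1}.$$
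*If $d\ge z_{rw}$, then also $\Delta_r^{ow}\le z_{rw}/r$.*

This gives the last two rows of Table I. The proof is in Appendix D.

### D. Closed forms

**Theorem 6** (Exact formulas and a sharp constant).

*(a) If $z_{ro}=0$ and $C\ge2z_{rw}+z_{wo}$, then $R_r^{ow}=C-z_w-z_{rw}/r$.*

*(b) If $\vec z=(0,C-1,1)$ and $C\ge2$, then*
$$R_r^{add}=1-\frac1{1+(C-1)+\dots+(C-1)^{r-1}}.$$

*(c) If $z_{wo}=0$ and $z_{rw},z_{ro}\ge1$, then in both jamming models*
$$\lim_{r\to\infty}r\Delta_r=(C-z_r)^2\Big(\frac1{C-z_w}-\frac1C\Big).$$

The case $C=2$ of part (b) is the key-extraction network of [1, Example 3]. Its $r$-round capacity is thus $1-1/r$. The proof of Theorem 6 is in Appendix E.

## Appendix A. Auxiliary Lemmas

**Lemma 1** (Decomposition into types). *Let $g,h,f$ be nondecreasing concave functions on $\{0,\dots,m\}$ that vanish at $0$. Suppose that $h-g$ and $f-h$ are nondecreasing and that $f(1)\le\ell$. Then there are durations on the types with $p+q+w\le m$, summing to $\ell$, such that for all $s$*
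$$g(s)=\langle\min\{p,s\}\rangle,\quad h(s)=\langle\min\{p+q,s\}\rangle,\quad f(s)=\langle\min\{p+q+w,s\}\rangle .$$

*Proof:* Write $g'(s)=g(s)-g(s-1)$, and likewise for $h$ and $f$. These increments are nonincreasing in $s$, and $0\le g'\le h'\le f'\le\ell$. For $x\in[0,\ell)$, let $p$, $p+q$ and $p+q+w$ count the $s\in[m]$ with $g'(s)>x$, $h'(s)>x$ and $f'(s)>x$, respectively. Give each type the measure of the set of $x$ that produce it. Then $g'(s)$ is the total duration of the types with $p\ge s$. Summing increments gives the formula for $g$, and the other two follow in the same way. ∎

Our codes work over a large field $\mathbb F$ of characteristic 2, and in them a *slot* means one field symbol per link. Assign distinct field elements to the links. On any set of $m\ge k$ links, let $\mathcal C_k$ be the code of evaluations of polynomials of degree below $k$. Its restriction to $s$ links has dimension $\min\{k,s\}$. As in [11], we carry information in cosets.

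**Lemma 2** (Corrections). *Let $p\le k\le m$, and let $\mathcal E\subseteq\mathbb F^m$ consist of the vectors that vanish on $s$ given links. There is a linear map $\phi$ from $\mathcal E$ to $\mathbb F^{(k-s)^+-(p-s)^+}$ such that, for $x\in\mathcal C_k$ and $E\in\mathcal E$, the pair $(x+E,\phi(E))$ determines $x$ modulo $\mathcal C_p$.*

*Proof:* The spaces $\mathcal C_k\cap\mathcal E\supseteq\mathcal C_p\cap\mathcal E$ have dimensions $(k-s)^+$ and $(p-s)^+$. Let $\phi$ be the quotient map on the larger one, extended linearly to $\mathcal E$. If $(x,E)$ and $(x',E')$ give the same pair, then $x-x'=E'-E\in\mathcal C_k\cap\ker\phi\subseteq\mathcal C_p$. ∎

The next lemma is Wegman–Carter authentication [12] with a key taken from the feedback.

**Lemma 3** (Locating the corrupted links). *Consider an $r$-round encoder over $\mathbb F$ whose last round has $L'$ slots. Let $\sigma\in\mathbb F$ be known to Alice before round $r$. In either jamming model, one can add $3C+2$ slots so that, except with probability $C(L'+1)/|\mathbb F|$, Bob learns $\sigma$ and a subset of $Z_W$ containing every link altered in round $r$. The addition preserves perfect secrecy.*

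*Proof:* In $3C$ extra slots of round 1, Alice sends independent uniform symbols on all links. Both users sum the received symbols in each slot, obtaining keys $a_l,b_l,c_l$ for $l\in[C]$. The original encoder ignores these slots.

Some link is unread, and in the overwrite model some link is both unread and unjammed. Its extra symbols affect no other transmission or jamming action before round $r$. Hence the keys are uniform and independent of $M$ and of all the remaining randomness of Alice and Calvin.

In round $r$, Alice appends $\sigma+b_l$ to the contents of link $l$, obtaining $v_1,\dots,v_{L'+1}$. She then appends the tag $c_l+\sum_kv_ka_l^k$. Because of $b_l$ and $c_l$, the appended symbols are uniform and independent of the $a_l$, of $M$, and of the remaining randomness. Calvin could therefore have generated all the extra symbols he sees by himself, so secrecy is preserved. Also, the words sent and received on link $l$ in round $r$ are jointly independent of $a_l$.

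Bob flags each link whose tag fails. An altered vector $v$ passes only if $a_l$ is a root of a nonzero polynomial of degree at most $L'+1$. A union bound gives the stated probability. The $\beta\ge1$ unjammed links always pass, and Bob reads $\sigma$ from any link that passes. ∎

## Appendix B. Proof of the exact capacity

We prove Theorem 1. When $z_{wo}=0$, Calvin sees each bit that he jams, so the two jamming models coincide. It remains to treat additive jamming.

### A. Achievability

The linear program is feasible and bounded and has rational data. Take a rational optimal plan with $T_r=1$ and value $R$. Scale it by an integer $L$ that makes its entries and $RL$ integers. The message has $RL$ symbols.

*Encoding:* Let $J_i$ be the set of links corrupted in rounds $1,\dots,i$, and let $j_i=|J_i|$. Alice keeps a queue, which holds $P_i$ symbols after round $i$.

In round $i$ she takes the next $\langle q\rangle_i$ message symbols $M_i$, using zeros if the message is exhausted. She masks them as $M_i+BY^{i-1}$. The matrix $B$ depends on $J_1,\dots,J_{i-1}$ and is chosen below.

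The round has $\tau_i(p,q,w)$ slots of each type. In such a slot, the live links carry the evaluations of a polynomial. Its coefficients, in order of increasing degree, are $p$ fresh uniform symbols, $q$ masked symbols, and $w$ symbols removed from the queue. The dead links carry fresh uniform symbols.

After a round $i<r$, Alice knows $E_i$. For each slot she applies Lemma 2 on the $m_i$ links that were live, with $k=p+q+w$ and the $s=C-j_i$ surviving links. She adds the resulting $\rho_s$ symbols to the queue. By (2), she can then pad the queue with zeros to length $P_i$. Note that the queue is a function of Calvin's errors.

Finally, she applies Lemma 3, with $\sigma$ describing $J_1,\dots,J_{r-1}$.

*Decoding:* Suppose that Lemma 3 succeeds. Bob takes $J_r$ to be $J_{r-1}$ together with the flagged links. Since $P_r=0$, (2) shows that round $r$ empties the queue and needs no corrections.

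He now works backwards. Given the queue after round $i$, Lemma 2 yields the masked symbols and the queue symbols sent in round $i$. This gives him the queue after round $i-1$. He removes the masks using his own outputs, and he obtains the whole message because $Q_r\ge RL$.

*Analysis for secrecy:* By Lemma 3 we may ignore the extra slots. Fix a message, a read set $A$, and a deterministic strategy for Calvin. Label the links so that $J_k=[j_k]$. We choose the matrices round by round and prove two claims by induction on $i$.

1. The law of Calvin's view through round $i$ does not depend on the message.
2. Given that view, $Y^i$ is uniform on a coset of a space $D_i$ of dimension $K_i^A$. This space depends only on $A$ and $J_1,\dots,J_{i-1}$.

Both are trivial for $i=0$. Condition on the view through round $i-1$. This fixes the earlier errors, the dead sets and the queue, and $A$ is compatible with $J_{i-1}$. Let $U$ be the vector of the $\langle p\rangle_i+j_{i-1}\ell_i$ fresh symbols of round $i$.

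Subtract the known contribution of the queue from what Calvin reads in round $i$. The result lies in a space $\mathcal Z$, which is a direct sum over the slots. Each slot contributes the restriction of $\mathcal C_{p+q}$ to the live links in $A$, and one free coordinate for each dead link in $A$. Thus
$$\dim\mathcal Z=\langle\min\{p+q,e_i\}\rangle_i+|A\cap J_{i-1}|\,\ell_i.$$
The contributions of $U$ form a subspace $\mathcal Z_0$ of codimension $\langle\nu_{e_i}\rangle_i$. The masked symbols map onto $\mathcal Z/\mathcal Z_0$ by a linear map $\Gamma$.

We want $\Gamma B$ to map $D_{i-1}$ onto $\mathcal Z/\mathcal Z_0$. Some $B$ does so, because $\dim D_{i-1}\ge\langle\nu_{e_i}\rangle_i$ by (3). Hence a suitable minor is a nonzero polynomial in the entries of $B$, of degree at most $CL$. There are at most $2^C$ compatible read sets. If $|\mathbb F|>2^CCL$, the product of their minors is nonzero at some $B$. We fix this $B$, which works for all of them.

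The linear map from $D_{i-1}\times\{\text{values of }U\}$ to $\mathcal Z$ is now onto. So, after the subtraction, Calvin's new symbols are uniform on $\mathcal Z$ for every message. This proves the first claim.

Conditioning on these symbols leaves $(Y^{i-1},U)$ uniform on a coset of the kernel. By (1), the kernel has dimension
$$K_{i-1}^A+\langle p\rangle_i+j_{i-1}\ell_i-\dim\mathcal Z=K_i^A .$$
The error $E_i$ is now fixed. Therefore $(Y^{i-1},U)\mapsto Y^i$ is an injective affine map, whose linear part depends only on $J_1,\dots,J_{i-1}$. This proves the second claim.

The rate is $RL/(L+3C+2)$. Taking $L$ large, and then $|\mathbb F|$ large, completes the proof of achievability.

### B. Converse

Consider codes whose rates tend to $R$, with vanishing error probability and leakage $o(n)$. For each history, let Calvin add independent uniform noise to the links $[j_i]$ in round $i$. All entropies below are averaged over the $C!$ labellings of the links.

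Let $S_i$ consist of three parts:

- $X_i$ on the $m_i$ links outside $[j_{i-1}]$, which we call live;
- $E_i$ on $[j_i]\setminus[j_{i-1}]$;
- $Y_i$ on $[j_{i-1}]$.

The last two parts are uniform and independent of $(M,S^{i-1},X_i)$. Also, $Y^i$ is a function of $S^i$. Put
$$P_i=I(M;S^i|Y^i)=I(M;S^i)-I(M;Y^i).$$
Then $P_0=0$, and $P_r=o(n)$ by Fano's inequality.

*Durations:* Let $X_i[s]$ be the input on the last $s\le m_i$ links. Define
$$g(s)=H(X_i[s]\,|\,M,S^{i-1}),\qquad h(s)=H(X_i[s]\,|\,S^{i-1}),$$
$$f_0(s)=H(X_i[s]\,|\,Y^{i-1}),\qquad f(s)=\min\{f_0(s),\,h(s)+P_{i-1}\}.$$
These functions depend only on $j_1,\dots,j_{i-1}$. The attack before round $i$ does not depend on the order of the live links, so each entropy is an average over all sets of $s$ live links. By submodularity, such averages are nondecreasing and concave in $s$ [13]. The same then holds for $f$.

The differences
$$h(s)-g(s)=I(M;X_i[s]|S^{i-1}),\qquad f(s)-h(s)=\min\{I(S^{i-1};X_i[s]|Y^{i-1}),P_{i-1}\}$$
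are nondecreasing, and $f(1)\le n_i$. Lemma 1 gives durations $\tau_i$ with sum $\ell_i=n_i$.

*Message:* We have $\langle q\rangle_i=h(m_i)-g(m_i)=I(M;S_i|S^{i-1})$. Hence $Q_r=I(M;S^r)\ge nR-o(n)$.

*Debt:* First, $\langle w\rangle_i=f(m_i)-h(m_i)\le P_{i-1}$. Next, let $s=C-j_i$. The jammed outputs are independent noise, so $I(M;Y_i|Y^{i-1})=I(M;X_i[s]|Y^{i-1})$. This is at most $f_0(s)-g(s)$. It is also at most
$$I(M;S^{i-1},X_i[s]\,|\,Y^{i-1})=P_{i-1}+h(s)-g(s).$$
It is therefore at most $f(s)-g(s)$, and
$$P_i-P_{i-1}\ge\langle q\rangle_i-f(s)+g(s)=\langle\rho_s-w\rangle_i .$$
This proves (2).

*Key:* Fix a set $A$ of size $z_r$. Obtain $V_i$ from $S_i$ by restricting its first and third parts to the links in $A$. Put $\hat K_i=H(S^i|M)-H(V^i)$. Since $V^{i-1}$ is a function of $S^{i-1}$,
$$H(S_i|M,S^{i-1})=g(m_i)+j_in_i,$$
$$H(V_i|V^{i-1})\ge h(e_i)+\big(j_i-|[j_{i-1}]\setminus A|\big)n_i .$$
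Comparing with (1) gives $\hat K_i\le K_i^A$ for every $i$.

Now let $A$ be compatible with $[j_{i-1}]$, and let $X'$ be the round-$i$ input on the live links in $A$. Calvin can carry out the first $i-1$ rounds of the attack while reading $A$. His view then determines $(V^{i-1},X')$. Hence
$$\begin{aligned}
K_{i-1}^A-\langle\nu_{e_i}\rangle_i&\ge\hat K_{i-1}+g(e_i)-h(e_i)\\
&\overset{(a)}{\ge} H(S^{i-1},X'|M)-H(V^{i-1},X')\\
&\overset{(b)}{\ge} -I(M;V^{i-1},X')\ \overset{(c)}{\ge}\ -o(n).
\end{aligned}$$
Step (a) uses $h(e_i)\le H(X'|V^{i-1})$. Step (b) holds because $V^{i-1}$ is a function of $S^{i-1}$, and (c) is secrecy.

Divide all the variables by $n$. There are finitely many of them, and they are bounded because $P_i\le Q_i\le Cn$. Along a subsequence they converge to a plan of value at least $R$. ∎

## Appendix C. Proofs for additive jamming

Counting the unread links gives $|[j_{i-1}]\setminus A|+m_i-e_i=\alpha$. So (1) can be rewritten as
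$$Q_i+K_i^A=\alpha T_i-\sum_{k\le i}\big\langle m_k-\max\{p+q,e_k\}\big\rangle_k. \tag{4}$$
We call the nonnegative quantity $m_k-\max\{p+q,e_k\}$ the *waste* of a type. If $A$ is compatible with $[j_{i-1}]$, then (1) and (3) give $K_i^A\ge K_{i-1}^A-\langle\nu_{e_i}\rangle_i\ge0$.

In all the plans constructed below, the debts are defined by equality in the second part of (2). Types with $p+q+w\le\beta$ or with $q=w=0$ create no debt.

### A. Proof of Theorem 2

Take a plan with $T_r=1$ and value $R$.

*1) Proof of (a):* Fix $i$, and consider the history that jumps from $0$ to $z_w$ in round $i$. By (2), $P_i\ge\langle\rho_\beta\rangle_i\ge\langle q-\nu_\beta\rangle_i$. Also $\nu_\beta\le\nu_{z_r}+\gamma$. Thus (3) and (4) give, for any $A$ of size $z_r$,
$$Q_i-P_i\le Q_{i-1}+K_{i-1}^A+\gamma\ell_i\le\alpha T_{i-1}+\gamma\ell_i .$$
In a later round $k$, the quantity $Q-P$ grows by at most $\langle q+w-\rho_\beta\rangle_k\le\beta\ell_k$. Put $a=\alpha-\gamma$ and $b=\beta-\gamma$, both of which are at least $1$. Since $P_r=0$,
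$$R-\gamma\le a\,T_{i-1}+b\,(1-T_i)\qquad(1\le i\le r).$$
Multiply the $i$th inequality by $a^{r-i}b^{i-1}$ and add. Let $G_r=\sum_{i=1}^ra^{r-i}b^{i-1}$. Every $\ell_k$ receives the same coefficient,
$$\sum_{i>k}a^{r-i+1}b^{i-1}+\sum_{i<k}a^{r-i}b^{i}=ab\,G_{r-1}.$$
Hence $R-\gamma\le ab\,G_{r-1}/G_r=\lambda-\lambda^r/G_r$. Since $G_r=\lambda^{r-1}(1+\theta+\dots+\theta^{r-1})$, this proves (a).

*2) Proof of (b):* Along the all-zero history, some round $i$ has $\langle q\rangle_i\ge R/r$. Consider the history that jumps from $0$ to $t$ in round $i$ and then stays at $t$. It has the same durations in round $i$.

Choose $A$ with $|A\cap[t]|=\min\{t,z_{rw}\}$, so that $A$ is compatible with $[t]$. After round $i$ there are $s=C-t$ live links. Of these, $\alpha_t=\alpha-(t-z_{rw})^+$ are unread.

For a type used in round $i$, put $u=C-p-q$. Its waste is $\min\{u,\alpha\}\ge\alpha_tu/C$. A type used later has waste at least $\min\{w,\alpha_t\}\ge\alpha_tw/s$. By (2), $\sum_{k>i}\langle w\rangle_k\ge P_i\ge\langle\rho_s\rangle_i$. So (4) and $K_r^A\ge0$ give
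$$\alpha-R\ge\frac{\alpha_t}{Cs}\,\langle su+C\rho_s\rangle_i .$$

We claim that $su+C\rho_s\ge tq$ for every type. If $p\ge s$, then $\rho_s\ge q$ and the claim follows. Otherwise $\rho_s\ge t-u$, so $su+C\rho_s\ge t(C-u)\ge tq$. Therefore $\alpha-R\ge c_t\langle q\rangle_i\ge c_tR/r$. ∎

### B. Proof of Theorem 3

*1) Proof of (a):* Let $\mu=\min\{\alpha,\beta\}$. Take $\ell_1=\dots=\ell_{r-1}=1$ and $\ell_r=z_w/\beta$. Use type $(C,0,0)$ in round 1 and type $(m_i-\mu,\mu,0)$ in rounds $2,\dots,r-1$. Round $i$ creates debt at most $j_i-j_{i-1}$, so $P_{r-1}\le z_w$. In round $r$, pay the debt with type $(0,0,\beta)$ and fill the remaining time with $(0,0,0)$.

By (4), $K_i^A\ge\alpha$ for $1\le i<r$. Since $\nu_e\le q\le\alpha$, condition (3) holds. The value is $\mu(r-2)/(r-2+C/\beta)\ge\mu-C/(r-1)$.

*2) Proof of (b):* Here $\alpha\ge\beta+1$. Put $\delta=1/(4C^2)$, $T_i=(1+\delta)^{i-1}$ for $i\ge1$, and $r'=r-C$. Then $\ell_i=\delta T_{i-1}$ for $i\ge2$, and
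$$T_r/T_{r'}\le 1+\frac1{2C}. \tag{5}$$
The plan is as follows.

- Round 1 uses type $(C,0,0)$.
- A round $2\le i\le r'$ with $m_i>\beta$ is split equally between $(m_i-\beta,\beta,0)$ and $(m_i-\beta-1,\beta+1,0)$.
- A round $2\le i\le r'$ with $m_i=\beta$ uses $(0,\beta,0)$.
- The last $C$ rounds use $(0,0,\beta)$ until the debt is paid. After that they use $(0,\beta,0)$ if $j_{r'}=z_w$, and $(0,0,0)$ otherwise.

Let $k\le r'$ be the largest index with $m_k>\beta$. Only rounds $2,\dots,k$ create debt, and the total is at most $z_w\delta T_k$. The last $C$ rounds have total length at least $C\delta T_{r'}$, which is enough to pay it.

There is no waste through round $r'$, so (4) gives $K_i^A\ge T_i/2$ for $i\le r'$. Afterwards $K_i^A$ does not decrease. By (5), for every $i\ge2$ we have $K_{i-1}^A\ge T_{i-1}/4\ge C\ell_i$. This implies (3).

If $j_{r'}=z_w$, then
$$Q_r\ge(\beta+\tfrac12)(T_k-1)+\beta(T_r-T_k)-z_w\delta T_k\ge\beta T_r-C.$$
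Otherwise $Q_r=(\beta+\frac12)(T_{r'}-1)\ge\beta T_r-C$, by (5). In both cases the gap is at most $C/T_r$. ∎

### C. Proof of Theorem 4

Every plan has value at most $\alpha$, by (4). Its value is also at most $\beta$, by (2) along the history with $j_1=z_w$. If $z_r=0$, type $(0,\beta,0)$ attains $\beta$. If $z_w=0$, type $(z_r,\alpha,0)$ attains $\alpha$. This gives the first row.

The second row follows from Theorems 2(a) and 3(b). The third follows from Theorem 6(b).

For the fourth row, Theorem 3(a) gives the upper bound. If $z_r=z_w$, Theorem 2(a) gives $\Delta_r^{add}\ge\lambda/r$. If $z_r>z_w$, Theorem 2(b) gives $\Delta_r^{add}\ge\alpha c_1/(r+c_1)$. Here $c_1>0$ unless $z_{rw}=0$ and $\alpha=1$. These two conditions force $\vec z=(0,C-1,1)$ with $C\ge3$, which is the third row. ∎

## Appendix D. Proof for overwrite jamming

We prove Theorem 5.

*Converse:* Let Calvin overwrite $z_{wo}$ fixed links with zeros throughout. Both users can simulate these links, so any code yields a code on the other $N=C-z_{wo}$ links against the adversary $(z_{rw},z_{ro},0)$. For that adversary the two jamming models coincide. Thus
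$$R_r^{ow}(C,\vec z)\le R_r^{add}\big(N,(z_{rw},z_{ro},0)\big). \tag{6}$$
The smaller network has $d$ unread links and $\beta$ unjammed links. In particular, $\Delta_r^{ow}\ge0$. If $z_{rw}\ge1$, apply Theorem 2(b) to it with $t=z_{rw}$. Then $c_t=z_{rw}d/(N\beta)\le1$, and $\Delta_r^{ow}\ge dc_t/(r+1)$, as claimed.

*Encoding in rounds $1,\dots,r-1$:* Each round has $L$ data slots, where $d\beta$ divides $L$. A link is declared dead when a received data symbol differs from the one sent. Put $k(j)=C-\max\{z_{wo},j\}$. When $j$ links are dead, at least $(j-z_{wo})^+$ of them are read. So at most $k(j)-d=z_r-(j-z_{wo})^+$ live links are read.

In each data slot of round $i$, the live links carry a polynomial with $k(j_{i-1})$ coefficients. The top $d$ coefficients are message symbols, and the others are fresh and uniform. The dead links carry fresh uniform symbols.

After the round, for each slot, Alice queues the values she sent on $k(j_{i-1})-k(j_i)$ of the newly dead links, chosen by a fixed rule. After round $r-1$ the queue holds $uL$ symbols, where $u=(j_{r-1}-z_{wo})^+\le z_{rw}$.

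*Last round when $d\ge z_{rw}$:* Alice uses $L$ slots, with polynomials having $\beta$ coefficients on the live links. The lowest $z_r-u$ coefficients are fresh and uniform. The next $u$ come from the queue, and the remaining $d-z_{rw}$ are new message symbols. The dead links again carry uniform symbols. The rate is $d-z_{rw}/r$.

*Last round in general:* Alice adds $z_{rw}L/d$ key slots to round 1, with uniform symbols on all links. These slots play no part in declaring links dead. Both users multiply each received key slot by a $d\times C$ Vandermonde matrix, obtaining $z_{rw}L$ key symbols.

In round $r$, Alice pads the queue to that length and adds the key. She sends the result using $\mathcal C_\beta$ on all $C$ links, which takes $z_{rw}L/\beta$ slots. Since $d\le\beta$, the rate is
$$\frac{d(r-1)}{r-1+z_{rw}/d+z_{rw}/\beta}\ge d-\frac{2z_{rw}}{r-1}.$$

*Decoding:* In both versions, Lemma 3 gives Bob the dead sets and at least $\beta$ correct evaluations per slot of round $r$. Its overhead vanishes as $L$ grows. Bob decodes round $r$ and recovers the queue. For each data slot of a round $i<r$, he has $C-j_i\ge k(j_i)$ correct evaluations. With the queued values he has at least $k(j_{i-1})$, and he interpolates.

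*Analysis for secrecy:* Consider a round $i<r$, or round $r$ of the first version. Condition on $M$, Calvin's randomness and all earlier transmissions. The fresh coefficients are at least as numerous as the read live links, so all the symbols that Calvin reads are independent and uniform.

In the second version, $d$ links are neither read nor jammed, and the corresponding columns of the Vandermonde matrix are independent. Their key slots affect no other transmission before round $r$. Hence the key is uniform and independent of $M$, the queue and Calvin's earlier view. Round $r$ therefore reveals nothing. ∎

## Appendix E. Proofs of the closed forms

### A. Proof of Theorem 6(a)

The hypothesis gives $d\ge z_{rw}$, so Theorem 5 provides achievability. It also settles the case $z_{rw}=0$. Otherwise, apply Theorem 2(a) to the smaller network in (6). There $\alpha=\beta=d$ and $\gamma=d-z_{rw}$, so $\lambda=z_{rw}$ and $\theta=1$. The gap is therefore at least $z_{rw}/r$. ∎

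### B. Proof of Theorem 6(b)

Here $\alpha=1$, $\beta=z_r=C-1$ and $\gamma=0$, so Theorem 2(a) gives the converse.

For achievability, take $\ell_i=\beta^{r-i}$. While no link is dead, use type $(\beta,1,0)$, except that round $r$ uses $(0,0,0)$. Neither type needs key. If a link dies in round $i<r$, the debt is $\ell_i=\beta\ell_{i+1}$. Pay it in round $i+1$ with type $(0,0,\beta)$, and use $(0,\beta,0)$ from then on.

The only compatible read set is now the set of live links. By (1), $K_k^A=\ell_k$ for $k\ge i+1$. This is exactly the key $\beta\ell_{k+1}$ needed in round $k+1$. Along every history, $Q_r=T_{r-1}=T_r-1$. ∎

### C. Proof of Theorem 6(c)

Put $\kappa=1/\beta-1/C$. Theorem 2(b) with $t=z_w$ gives $\liminf r\Delta_r\ge\alpha^2\kappa$.

For the other direction, note that every compatible set contains all the dead links. So $e_i=m_i-\alpha$, and $K_i=K_i^A$ does not depend on $A$. Also $\beta\ge\alpha+1$.

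*Round lengths:* Fix $0<\eta\le1$, and let $\delta=\eta/C^2$. Put $\ell_r=\eta$ and, working backwards,
$$\ell_i=\min\{1,\ \delta(\ell_{i+1}+\dots+\ell_r)\}.$$
Then $\ell_1\ge\dots\ge\ell_{r-1}$, and $\ell_{i+1}\ge\ell_i/(1+\delta)\ge(1-1/C)\ell_i$. The tail sums grow geometrically until the lengths reach $1$. Hence $T_r=r-O(1)$ for fixed $\eta$.

*The plan:* Each round $i<r$ has a load $u_i$ and is of one of two kinds.

- If $P_{i-1}=0$, it is a *message round*. Put $u_i=\min\{(\alpha+\eta)\ell_i,K_{i-1}\}$ and use type $(0,m_i,0)$ for time $u_i/m_i$.
- If $P_{i-1}>0$, it is a *correction round*. Put $u_i=P_{i-1}$ and use type $(0,0,m_i)$ for time $u_i/m_i$.

The rest of the round uses $(m_i,0,0)$. Round $r$ pays the remaining debt with $(0,0,\beta)$ and otherwise uses $(0,0,0)$.

For both kinds of round, $P_i=u_i(1-m_{i+1}/m_i)\le(1-1/C)u_i$. By induction, $u_i\le\alpha+\eta$, $u_i\le\beta\ell_i$ and $P_i\le\beta\ell_{i+1}$. Thus every load fits into its round, and round $r$ can clear the debt. Condition (3) holds because a message round needs at most $u_i\le K_{i-1}$ key.

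*Waste:* The time spent on corrections before round $r$ is at most
$$\sum_{i<r}\frac{P_i}{m_{i+1}}=\sum_{i<r}u_i\Big(\frac1{m_{i+1}}-\frac1{m_i}\Big)\le(\alpha+\eta)\kappa .$$
Only this time and round $r$ cause waste, at rate $\alpha$. So the total waste is at most $\alpha(\alpha+\eta)\kappa+\alpha\eta$.

*Unused key:* A message round gives $K_i=\max\{K_{i-1}-\eta\ell_i,\ \alpha\ell_i\}$. A correction round adds at most $\alpha\ell_i$ to the key. There are at most $z_w$ correction rounds, since each follows a round in which a link died.

Let $k<r$ be the last round with $K_k\le\alpha\ell_k$. It exists because $K_1=\alpha\ell_1$. Every later message round $i$ lowers the key by $\eta\ell_i$, so
$$\begin{aligned}
K_r=K_{r-1}&\le\big(\alpha+z_w(\alpha+\eta)\big)\ell_k-\eta(T_{r-1}-T_k)\\
&\le C^2\ell_k-\eta(T_r-T_k)+\eta^2\ \le\ \eta^2 .
\end{aligned}$$

By (4), every history satisfies
$$\alpha T_r-Q_r\le\alpha(\alpha+\eta)\kappa+\alpha\eta+\eta^2.$$
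Letting $r\to\infty$ and then $\eta\to0$ gives $\limsup r\Delta_r\le\alpha^2\kappa$. ∎
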